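\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Limits of quadratic convex reformulation and of the Lasserre hierarchy on low auto-correlation binary sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\paragraph{Abstract}
The method \texttt{PQCR} of Elloumi, Lambert and Lazare bounds a binary polynomial through a quadratization and a semi-definite program. Its main benchmark is the low auto-correlation binary sequence problem, and its authors ask which quadratization gives the best bound. We prove that, for long sequences, every quadratization of degree at most $n^c$ gives a weak bound, where $c>0$ is an absolute constant. For the periodic problem, the Lasserre bound of order $n^c$ is exactly $0$ for every large $n$. When $4\nmid n$ the optimum is at least $n-1$, and branching on the initial variables needs $2^{\lfloor n^c\rfloor}$ nodes. For the aperiodic problem the bound is at most $n^{2-c}$, so it cannot exclude merit factors of order $n^c$. Both results follow from a deterministic lifting theorem: every flat solution of the basic semi-definite relaxation gives a solution of the Lasserre relaxation of order $n^{\Omega(1)}$. The proof has three phases. We reduce positivity to a space of harmonic polynomials, we solve the equalities $s_i^2=1$ approximately by a resummed diagram expansion, and we remove the remaining error.

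\section{Introduction}

We study two binary polynomial programs of degree $4$:
\begin{align*}
(LABS)\quad &\min_{s\in\{-1,1\}^n} E(s)=\sum_{k=1}^{n-1}C_k(s)^2, & C_k(s)&=\sum_{i=1}^{n-k}s_is_{i+k},\\
(PLABS)\quad &\min_{s\in\{-1,1\}^n} E^\circ(s)=\sum_{k=1}^{n-1}R_k(s)^2, & R_k(s)&=\sum_{i\in\mathbb Z_n}s_is_{i+k}.
\end{align*}

The first is the low auto-correlation binary sequence problem, which arises in signal design and statistical physics \cite{Ber87,PM16}. The ratio $n^2/(2E(s))$ is the \emph{merit factor} of $s$. The second is its periodic version. We have $E^\circ(s)=0$ exactly when $s$ is the first row of a circulant Hadamard matrix. A proof that no such matrix has order $n>4$ appeared recently \cite{OAI26}. Since $R_k(s)\equiv n \pmod 4$, we also have $E^\circ(s)\ge n-1$ whenever $4\nmid n$.

Elloumi, Lambert and Lazare \cite{ELL19} introduced \texttt{PQCR}, which extends the quadratic convex reformulation \texttt{QCR} \cite{BE07} to polynomials. It adds variables for selected products, convexifies the objective by semi-definite programming, and then branches. With it they closed several open instances of truncated $(LABS)$. They observed that the bound depends on the selected products, and asked for the best selection. If all selected products have degree at most $t$, their bound is dominated by the Lasserre bound of order $t$ \cite{Las02}. The underlying question is therefore how much this hierarchy can prove about auto-correlations.

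Known lower bounds do not answer it. Those of Grigoriev \cite{Gri01} and Laurent \cite{Lau03} use invariance under all permutations of the variables. Lower bounds on the size of general semi-definite formulations \cite{LRS15,KL26} concern a whole family of objectives, whereas here there is one objective for each $n$. For dense objectives, order $n^{\Omega(1)}$ was reached by Ghosh, Jeronimo, Jones, Potechin and Rajendran \cite{GJJPR20} on the Sherrington--Kirkpatrick model, by an argument that relies on the randomness of the instance.

The closest earlier work lifts a given solution $X$ of the basic relaxation to a higher order. Bandeira and Kunisky \cite{BK19} reach order $2$ for equiangular tight frames. Mohanty, Raghavendra and Xu \cite{MRX20} reach order $2$ for incoherent matrices. Kunisky \cite{Kun20} reaches an order of about $\log n/\log\log n$ for incoherent matrices of nearly full rank, and order $3$ for random matrices of low rank.

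In this paper, we obtain a deterministic lifting of polynomial order, under three conditions on $X$ (Theorem~\ref{th:lift}). We deduce that, for some $c>0$ and all large $n$:
\begin{enumerate}
\item The Lasserre bound of order $\lfloor n^c\rfloor$ for $(PLABS)$ equals $0$, and it stays $0$ after fixing any $\lfloor n^c\rfloor$ variables (Theorem~\ref{th:per}). In particular, the hierarchy at this order cannot even exclude a circulant Hadamard matrix of odd order.
\item The Lasserre bound of order $\lfloor n^c\rfloor$ for $(LABS)$ is at most $n^{2-c}$ (Theorem~\ref{th:aper}).
\end{enumerate}
To our knowledge, these are the first limitations of the hierarchy proved for these two problems. The first gives an unconditional gap. The second gives a ratio between bound and optimum that tends to $0$, unless sequences with merit factor $\Omega(n^c)$ exist.

Several ideas come from elsewhere. Working modulo the equalities by means of harmonic polynomials is the heuristic that guides \cite{Kun20}. Diagram expansions for orthogonal couplings were used by Parisi and Potters \cite{PP95}. Passing from a Taylor expansion to a distant point through a domain of analyticity follows Barvinok \cite{Bar16}. Relating periodic auto-correlations to fixed points of a real Fourier transform is due to Marinari, Parisi and Ritort \cite{MPR94}.

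Section 2 states the lifting theorem and relates it to quadratizations. Sections 3, 4 and 5 contain the three phases of its proof. Section 6 treats the two applications, and Section 7 concludes.

\section{Quadratizations and pseudo-expectations}

\begin{definition}
A pseudo-expectation of order $t$ is a linear form $L$ on the real polynomials in $s_1,\dots,s_n$ of degree at most $2t$ such that
\[
L(1)=1,\qquad L\big((s_i^2-1)p\big)=0\ \ (\deg p\le 2t-2),\qquad L(p^2)\ge0\ \ (\deg p\le t).
\]
The Lasserre bound $v_t(f)$ is the minimum of $L(f)$ over these forms.
\end{definition}

We recall the relaxation of \cite{ELL19}. Put $x_i=(1+s_i)/2$. A quadratization is a family of sets $\mathcal E_1,\dots,\mathcal E_N$, where variable $i$ stands for $x^{\mathcal E_i}=\prod_{j\in\mathcal E_i}x_j$. It is chosen so that $f$ becomes a quadratic function of these variables. We call $\max_i|\mathcal E_i|$ its \emph{degree}. The program $(SDP)$ minimizes the linearization of this quadratic function subject to
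\[
\begin{pmatrix}1&\bar x^T\\ \bar x&\bar X\end{pmatrix}\succeq0 ,
\]
and to the equality of any two entries that stand for the same product. Its value is the root bound of \texttt{PQCR} \cite[Theorem 1]{ELL19}.

At a node of the search tree, we add to $(SDP)$ the values of the fixed variables. The resulting value is at least the continuous bound used by \texttt{PQCR} at that node. Indeed, a feasible $\bar x$ satisfies the linearization inequalities \cite[Lemma 2]{ELL19}, and the convexified objective at $\bar x$ is at most the value of $(\bar x,\bar X)$.

\begin{lemma}\label{lem:quad}
If a quadratization has degree at most $t$ and $L$ is a pseudo-expectation of order $t$, then $(SDP)$ has a feasible solution of value $L(f)$ with $\bar x_i=L(x^{\mathcal E_i})$.
\end{lemma}
\begin{proof}
Take $\bar X_{ij}=L(x^{\mathcal E_i}x^{\mathcal E_j})$. The equalities follow from $x_i^2=x_i$, and positivity follows from $L(p^2)\ge0$. \qed
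\end{proof}

We write $\circ$ for the entrywise product of matrices.

\begin{definition}
A positive semi-definite $n\times n$ matrix $X$ with unit diagonal is $\lambda$-flat if
\[
\|X\|\le\lambda,\qquad |X_{ij}|\le \lambda/\sqrt n\ \ (i\ne j),\qquad X\circ X\succeq\lambda^{-1}I .
\]
\end{definition}

For an assignment $\alpha\in\{-1,1\}^S$ of a set $S$ of variables, let $1_\alpha=\prod_{i\in S}(1+\alpha_is_i)/2$.

\begin{theorem}\label{th:lift}
There is an absolute constant $C$ with the following property. Let $t\ge2$ and $\lambda\ge2$ satisfy $(\lambda t)^C\le n$, and let $X$ be $\lambda$-flat. Then there is a pseudo-expectation $L$ of order $t$ such that:
\begin{enumerate}
\item[(i)] $L(p)=0$ for every $p$ of degree at most $2t$ that vanishes on the range of $X$;
\item[(ii)] $L(p^2)\le2\,\Ex\,p(G)^2$ for every $p$ of degree at most $2$, where $G$ is a centered Gaussian vector with covariance $X$;
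\item[(iii)] $L(1_\alpha^2)>0$ for every assignment $\alpha$ of at most $t$ variables.
\end{enumerate}
\end{theorem}

\begin{example}
Let $f=s^TQs$, and suppose that the relaxation used by \texttt{QCR} has a $\lambda$-flat optimal solution $X$. By duality, $Q=\mathrm{Diag}(u)+S$ with $S\succeq0$, $SX=0$ and $\sum_iu_i=v_1(f)$. Property (i) gives $L(f)=\sum_i u_i$. Hence $v_t(f)=v_1(f)$ for all $t\le n^{1/C}/\lambda$, and no quadratization of degree at most $t$ improves on \texttt{QCR}. This applies with $\lambda=2$ when $Q$ is a large symmetric conference matrix, since we can take $X=I-Q/\sqrt{n-1}$.
\end{example}

In Sections 3--5 we assume the hypotheses of Theorem~\ref{th:lift}. Constants in $O(\cdot)$ are absolute and do not depend on $C$, which is chosen last. Note that $n\ge4^C$. We put $\mu=\lambda/\sqrt n$.

\section{Phase 1: Reduction to harmonic polynomials}

Choose unit vectors $v_i\in\R^n$ with $\langle v_i,v_j\rangle=X_{ij}$, and substitute $s_i=\langle v_i,y\rangle$. We will construct $L$ on the polynomials in $y$. Property (i) is then automatic.

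We equip these polynomials with the inner product $\langle p,q\rangle=\Ex\,p(y)q(y)$, where $y$ is a standard Gaussian vector. Let $\mathcal H_k$ be the span of the Hermite polynomials of total degree $k$. Let $a_i$ be the derivative in the direction $v_i$. We use the following standard facts \cite{Jan97}. The operator $a_i$ maps $\mathcal H_k$ to $\mathcal H_{k-1}$, its adjoint is $a_i^*=s_i-a_i$, and $[a_i,a_j^*]=X_{ij}$. If $\deg p\le k$, then $\|p^2\|\le3^k\|p\|^2$ and
\begin{equation}\label{eq:number}
\sum_i\|a_ip\|^2\le\|X\|\;\Ex|\nabla p|^2\le\lambda k\|p\|^2 .
\end{equation}

\begin{definition}
A polynomial $g$ is harmonic if $a_i^2g=0$ for all $i$.
\end{definition}

For $r=(r_1,\dots,r_n)\in\mathcal H_k^n$, put $Br=\sum_i(a_i^*)^2r_i$. The harmonic elements of $\mathcal H_{k+2}$ form the orthogonal complement of the range of $B$. We call $r$ \emph{trivial} if $r_i=\sum_j(a_j^*)^2r_{ij}$ with $r_{ij}=-r_{ji}\in\mathcal H_{k-2}$. Trivial vectors lie in the kernel of $B$.

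\begin{lemma}\label{lem:gap}
Let $k\le2t$. If $r\in\mathcal H_k^n$ is orthogonal to all trivial vectors, then $\|Br\|^2\ge\|r\|^2/\lambda$. In particular, the kernel of $B$ consists of the trivial vectors.
\end{lemma}
\begin{proof}
The hypothesis says that $a_j^2r_i=a_i^2r_j$ for all $i,j$. The commutation relation gives
\[
\|Br\|^2=\sum_{i,j}\langle a_j^2r_i,a_i^2r_j\rangle+4\sum_{i,j}X_{ij}\langle a_jr_i,a_ir_j\rangle+2\sum_{i,j}X_{ij}^2\langle r_i,r_j\rangle .
\]
The first sum is non-negative, and so are the diagonal terms of the second. By (\ref{eq:number}), its other terms contribute at least $-4\mu\lambda k\|r\|^2\ge-\|r\|^2/\lambda$. The last term is at least $2\|r\|^2/\lambda$ by flatness. \qed
\end{proof}

\begin{lemma}\label{lem:dec}
Every polynomial $p$ of degree $d\le2t$ can be written
\begin{equation}\label{eq:dec}
p=h+\sum_i(s_i^2-1)r_i ,
\end{equation}
where $h$ is harmonic, $\deg h\le d$, $\deg r_i\le d-2$ and $\|r_i\|\le n^{O(d)}\|p\|$. The polynomial $h$ is the same in all decompositions (\ref{eq:dec}) with $h$ harmonic and $\deg r_i\le2t-2$.
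\end{lemma}
\begin{proof}
We have $s_i^2-1=(a_i^*)^2+2a_i^*a_i+a_i^2$. By Lemma~\ref{lem:gap}, the component of $p$ in $\mathcal H_d$ equals $h_d+Br$, with $h_d$ harmonic and $\|r\|^2\le\lambda\|p\|^2$. The polynomial $p-h_d-\sum_i(s_i^2-1)r_i$ has degree less than $d$ and norm at most $n^{O(1)}\|p\|$. Existence follows by induction.

For uniqueness, suppose that $h=\sum_i(s_i^2-1)r_i$ is harmonic and $\max_i\deg r_i=k\le 2t-2$. Let $r'$ be the component of $r$ in $\mathcal H_k^n$. Then $Br'$ is the component of $h$ in $\mathcal H_{k+2}$. It is harmonic and lies in the range of $B$, so it is zero. Thus $r'$ is trivial, with coefficients $r_{ij}$. Subtracting $\sum_j(s_j^2-1)r_{ij}$ from each $r_i$ lowers $k$ and leaves $h$ unchanged. Repeating this step gives $h=0$. \qed
\end{proof}

It remains to find a linear form that almost vanishes on the multiples of $s_i^2-1$ and is positive on the squares of harmonic polynomials.

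\section{Phase 2: An approximate solution of the equalities}

Put $Y=X-I$ and $K=Y\circ Y$. The matrix $Y$ has zero diagonal and $\|Y\|\le\lambda$. The entries of $K$ are at most $\lambda^2/n$, and its spectrum lies in $[\lambda^{-1}-1,\lambda^2]$.

\subsection{A formal solution}

We work with formal power series in $z$ and $w=(w_1,\dots,w_n)$, and write $\partial_i=\partial/\partial w_i$. Define
\[
A(w)=\prod_ie^{-w_i^2/2}\cosh w_i,\qquad
\mathcal G=\exp\Big(\frac z2\sum_{i,j}Y_{ij}\partial_i\partial_j\Big),\qquad
W=\frac{\mathcal GA}{(\mathcal GA)|_{w=0}},
\]
and $D_i=w_i+\partial_i+z\sum_jY_{ij}\partial_j$. We have $D_i\,\mathcal G=\mathcal G\,(w_i+\partial_i)$ and $(w_i+\partial_i)^2A=A$. Therefore
\begin{equation}\label{eq:formal}
D_i^2W=W\qquad(i=1,\dots,n).
\end{equation}

Write $\log\cosh u-u^2/2=\sum_rf_ru^r/r!$. Only even $r\ge4$ occur, $f_4=-2$, and $|f_r|\le r!$ by Cauchy's inequality on the unit circle.

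A \emph{diagram} of size $\nu$ is built on the set $\{1,\dots,\nu\}$ of \emph{slots}. It consists of a partition of the slots into \emph{vertices}, each of even size at least $4$, and of a set of disjoint \emph{edges}, each pairing two slots of different vertices. The unpaired slots are its \emph{legs}. Its value is
\begin{equation}\label{eq:value}
\frac1{\nu!}\prod_vf_{|v|}\ \sum_{i}\ \prod_{\text{edges }uv}zY_{i(u)i(v)}\prod_{\text{legs at }v}w_{i(v)},
\end{equation}
where $i$ runs over all labelings of the vertices by $1,\dots,n$.

By the exponential formula and Wick's rule, $\mathcal GA$ is the sum of the values of all diagrams. A diagram splits uniquely into its connected components without legs and its other components. Hence $W$ is the sum over the diagrams in which \emph{every component has a leg}, including the empty diagram of value $1$. From now on we consider only these diagrams.

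\subsection{Summing the chains}

The series $W$ need not converge at $z=1$, so we sum one family of its terms in closed form.

A vertex is \emph{ordinary} if it has four slots and no leg, and \emph{special} otherwise. A \emph{link} is an ordinary vertex that has exactly two neighbors and is joined to each by two edges. Since every component has a leg, the links form disjoint maximal paths. Each such path joins a pair of slots of a vertex that is not a link to another such pair.

Delete each path and record its two end pairs as a \emph{chain}. We call the result a \emph{skeleton}, and its size is its number of remaining slots. The diagrams with a given skeleton are obtained by choosing independently a number $k\ge k_0$ of links for each chain. Here $k_0=1$ if the two ends of the chain lie in different vertices, and $k_0=2$ otherwise.

There are $(4k)!\,2^{1-k}$ ways to build a path of $k$ links on $4k$ given slots between two given pairs. Each link has weight $f_4=-2$, and each of the $k+1$ double edges gives a factor $z^2K$. So the diagrams with a given skeleton sum to the expression (\ref{eq:value}) for the skeleton, in which a chain between $u$ and $v$ contributes the entry $(i(u),i(v))$ of
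\begin{equation}\label{eq:chain}
2\sum_{k\ge k_0}(-1)^k(z^2K)^{k+1}=2(-1)^{k_0}(z^2K)^{k_0+1}(I+z^2K)^{-1}.
\end{equation}

Put $\varepsilon=1/(8\lambda^2)$, and let $\Omega$ be the closed complex disc with diameter $[-\varepsilon,1+\varepsilon]$.

\begin{lemma}\label{lem:disc}
The entries of (\ref{eq:chain}) are holomorphic in a neighborhood of $\Omega$, and at most $\lambda^{O(1)}/n$ in modulus on $\Omega$.
\end{lemma}
\begin{proof}
Let $\kappa$ be an eigenvalue of $K$ and let $z\in\Omega$. If $\kappa\le0$, then
\[
|1+\kappa z^2|\ge1-(1-\lambda^{-1})(1+\varepsilon)^2\ge1/(2\lambda).
\]
If $\kappa>0$, put $\beta=\kappa^{-1/2}\ge1/\lambda$. The distance from $\pm\sqrt{-1}\,\beta$ to $\Omega$ is $\sqrt{1/4+\beta^2}-1/2-\varepsilon\ge\min(\beta,\beta^2)/4$. Hence $|1+\kappa z^2|\ge1/(16\lambda^2)$.

Thus (\ref{eq:chain}) has the form $KMK$ with $\|M\|\le\lambda^{O(1)}$. The rows of $K$ have Euclidean norm at most $\lambda^2/\sqrt n$, which gives the bound. \qed
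\end{proof}

\subsection{Bounding a skeleton}

Fix a skeleton of size $\nu$, and fix the labels of its vertices that have legs. Its \emph{amplitude} is the sum, over the other labels, of the product of the edge and chain factors. Let $\sigma$ be the number of slots in special vertices. For a vertex $v$ with $\ell_v$ legs, put
\[
e_v=\mathbf 1[\ell_v=0]-\frac{|v|-\ell_v}{4}.
\]

\begin{lemma}\label{lem:amp}
For $z\in\Omega$, the modulus of the amplitude is at most
\[
\lambda^{O(\nu)}\,n^{\sum_ve_v-(\nu-5\sigma)/208}.
\]
\end{lemma}
\begin{proof}
An edge uses two slots and has modulus at most $\lambda^{O(1)}n^{-1/2}$. A chain uses four slots and has modulus at most $\lambda^{O(1)}n^{-1}$. Each summed label takes $n$ values. Taking absolute values thus gives the bound $\lambda^{O(\nu)}n^{\sum_v e_v}$. We improve it by using cancellation on some edges.

Two vertices are adjacent if an edge or a chain joins them. An edge is \emph{lone} if no other edge or chain joins its two ends. There are $(\nu-\sigma)/4$ ordinary vertices, and at most $\sigma$ of them are adjacent to a special vertex.

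Let $v$ be any other ordinary vertex. We claim that $v$ has a lone edge. In a diagram with this skeleton, $v$ is not a link, so the multiplicities of its edges are $(4)$, $(3,1)$, $(2,1,1)$ or $(1,1,1,1)$. In the first case, $v$ and its ordinary neighbor would form a component without legs. In the second and fourth cases, no chain ends at $v$, and a single edge is lone. In the third case, at most one chain ends at $v$, so one of the two single edges is lone. This proves the claim.

Now select lone edges greedily at these vertices. After each selection, discard the ordinary vertices within distance $2$ of its ends, in the graph formed by the ordinary vertices. At most $2(1+3+9)=26$ vertices are discarded at each step. We obtain $q\ge(\nu-5\sigma)/104$ lone edges between ordinary vertices, such that ends of different selected edges are distinct and non-adjacent.

Fix all labels except those of the ends of the selected edges. The remaining sum factors into $q$ sums of the form $z\sum_{i,j}\alpha_iY_{ij}\beta_j$. Each has modulus at most $2\lambda n\|\alpha\|_\infty\|\beta\|_\infty$, whereas the entrywise bound had $n^{3/2}$ in place of $n$. We therefore gain a factor $n^{-q/2}$. \qed
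\end{proof}

We need two consequences. An ordinary vertex has $e_v=0$. A special vertex has $e_v\le\ell_v/4-|v|/12$, because $|v|\ge6$ when $\ell_v=0$. Hence, for a skeleton with $\ell$ legs,
\begin{equation}\label{eq:crude}
|\text{amplitude}|\le\lambda^{O(\nu)}\,n^{\ell/4-\nu/208}.
\end{equation}
Suppose moreover that each vertex has at most two legs, and that $b$ vertices have exactly one. Then each special vertex satisfies $e_v+\frac12\mathbf 1[\ell_v=1]\le-|v|/16$. Hence
\begin{equation}\label{eq:fine}
|\text{amplitude}|\le\lambda^{O(\nu)}\,n^{-b/2-\nu/208}.
\end{equation}

Put $\nu_0=\lceil n^{1/1000}\rceil$. There are at most $\nu^\nu(3\nu)^\nu$ skeletons of size $\nu$, and $\prod_v|f_{|v|}|\le\nu!$. For $C$ large enough, it follows that
\begin{equation}\label{eq:sum}
\sum_{\substack{\text{skeletons of size }\nu\\4\le\nu\le\nu_0}}\frac{\prod_v|f_{|v|}|}{\nu!}\,(\lambda t)^{O(\nu)}n^{-\nu/208}\le\sum_{\nu\ge4}n^{-\nu/500}\le\frac14 .
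\end{equation}

\subsection{The approximate linear form}

Let $W_0(z,w)$ be the sum of the values of the skeletons of size at most $\nu_0$. It is a polynomial in $w$ with constant term $1$, and its coefficients are holomorphic near $\Omega$. We substitute the commuting operators $a_i$ for the variables $w_i$, and define
\[
L_0(p)=\Ex\big[W_0(1,a)\,p\big].
\]

\begin{lemma}\label{lem:pos}
If $g$ is harmonic and $\deg g\le t$, then $\big|L_0(g^2)-\|g\|^2\big|\le\|g\|^2/4$.
\end{lemma}
\begin{proof}
The empty skeleton gives $\|g\|^2$. For another skeleton, Leibniz's rule assigns each leg to one of the two factors $g$, in at most $2^\nu$ ways. Since $a_i^2g=0$, a term vanishes unless each vertex sends at most one leg to each factor.

Consider such a term. Let $V_1$ and $V_2$ be the sets of vertices that send a leg to the first and to the second factor. The number of vertices with one leg is $b=|V_1\setminus V_2|+|V_2\setminus V_1|$. By the Cauchy--Schwarz inequality and repeated use of (\ref{eq:number}),
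\[
\sum_{i}\Big\|\prod_{v\in V_1}a_{i(v)}g\Big\|\,\Big\|\prod_{v\in V_2}a_{i(v)}g\Big\|\le n^{b/2}(\lambda t)^{\nu/2}\|g\|^2 ,
\]
where $i$ runs over the labelings of $V_1\cup V_2$. The factor $n^{b/2}$ cancels against (\ref{eq:fine}), and (\ref{eq:sum}) completes the proof. \qed
\end{proof}

\begin{lemma}\label{lem:eq}
If $\deg r\le2t-2$, then $\big|L_0((s_i^2-1)r)\big|\le n^{O(t)}e^{-\varepsilon^2\nu_0/4}\|r\|$.
\end{lemma}
\begin{proof}
We have $[a_j,s_i]=X_{ij}$ and $\Ex[s_ip]=\Ex[a_ip]$. So, for every polynomial $\Phi(w)$ and with $z=1$,
\[
\Ex[\Phi(a)(s_ip)]=\Ex[(D_i\Phi)(a)\,p].
\]
Hence $L_0((s_i^2-1)r)=\Ex[F(1,a)\,r]$, where $F=(D_i^2-1)W_0$.

Only the monomials of $F$ of degree at most $2t-2$ in $w$ matter. Let $\varphi(z)$ be the coefficient of one of them. It depends only on the terms of $W_0$ of degree at most $2t$. By (\ref{eq:crude}) and (\ref{eq:sum}), $|\varphi|\le n^{O(t)}$ on $\Omega$.

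A skeleton of size greater than $\nu_0$ with at most $2t$ legs vanishes at $z=0$ to order at least $\nu_0/2-t\ge\nu_0/4$. By (\ref{eq:formal}), so does $\varphi$. Map $\Omega$ conformally onto the unit disc, sending $0$ to $0$. The image of $1$ has modulus $2\gamma/(1+\gamma^2)\le1-\varepsilon^2$, where $\gamma=1/(1+2\varepsilon)$. Schwarz's lemma gives
\[
|\varphi(1)|\le n^{O(t)}(1-\varepsilon^2)^{\nu_0/4}.
\]
Finally, there are $n^{O(t)}$ relevant monomials, and each acts on $r$ with norm at most $n^{O(t)}$ by (\ref{eq:number}). \qed
\end{proof}

\section{Phase 3: An exact pseudo-expectation}

We now prove Theorem~\ref{th:lift}. For $\deg p\le2t$, define $L(p)=L_0(h)$, where $h$ is the harmonic part of $p$ in (\ref{eq:dec}). By Lemma~\ref{lem:dec}, $L$ is well defined and linear, $L(1)=1$, and $L$ vanishes on $(s_i^2-1)r$ whenever $\deg r\le2t-2$.

\paragraph{Positivity.}
Let $g$ be harmonic of degree at most $t$. Lemmas~\ref{lem:dec} and \ref{lem:eq}, together with $\|g^2\|\le3^t\|g\|^2$, give
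\[
|L(g^2)-L_0(g^2)|\le n^{O(t)}e^{-\nu_0/(256\lambda^4)}\|g\|^2\le\|g\|^2/4 .
\]
The last inequality holds for large $C$, because $\nu_0/(\lambda^4t)\ge n^{1/1000-4/C}$. If $\deg p\le t$ and $g$ is the harmonic part of $p$, then $L(p^2)=L(g^2)$. With Lemma~\ref{lem:pos} we get
\begin{equation}\label{eq:two}
\tfrac12\|g\|^2\le L(p^2)\le\tfrac32\|g\|^2 .
\end{equation}
So $L$ is a pseudo-expectation of order $t$, and it satisfies (i).

\paragraph{Property (ii).}
If $\deg p\le2$, the $r_i$ in (\ref{eq:dec}) are constants. Moreover $s_i^2-1=(a_i^*)^21$ is orthogonal to every harmonic polynomial. Hence $\|g\|\le\|p\|$, and (\ref{eq:two}) applies.

\paragraph{Property (iii).}
By (\ref{eq:two}), it suffices to show that the harmonic part of $1_\alpha$ is not zero. For a set $T$ of at most $t$ indices, put $\psi_T=\prod_{i\in T}a_i^*\,1$. Then $\|\psi_T\|^2$ is the permanent of $(X_{ij})_{i,j\in T}$. It differs from $1$ by at most $\sum_{j\ge2}(t\mu)^j\le1/2$.

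Let $\alpha$ assign the set $S$. The top component of $1_\alpha$ is a non-zero multiple of $\psi_S$. If the harmonic part were zero, $\psi_S$ would lie in the range of $B$, and Lemma~\ref{lem:gap} would give
\[
\sum_j\|a_j^2\psi_S\|^2=\|B^*\psi_S\|^2\ge\|\psi_S\|^2/\lambda\ge1/(2\lambda).
\]
But $a_j^2\psi_S=\sum X_{jk}X_{jl}\,\psi_{S\setminus\{k,l\}}$, where the sum is over distinct $k,l\in S$. For $k\ne l$ we have $\sum_jX_{jk}^2X_{jl}^2\le3\lambda^4/n$. The left-hand side is therefore at most $6t^4\lambda^4/n$, a contradiction. This proves Theorem~\ref{th:lift}. \qed

\section{Applications}

We write $\mathrm e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$.

\subsection{The periodic problem}

\begin{theorem}\label{th:per}
There is $c>0$ such that the following holds for all large $n$, with $d=\lfloor n^c\rfloor$.
\begin{enumerate}
\item[(i)] $v_d(E^\circ)=0$.
\item[(ii)] For every quadratization of $(PLABS)$ of degree at most $d$, the value of $(SDP)$ is at most $0$, even after fixing any $d$ initial variables to any values.
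\end{enumerate}
In particular, if $4\nmid n$, every branch-and-bound that branches on the initial variables and prunes with these bounds has at least $2^d$ nodes.
\end{theorem}
\begin{proof}
Let $H$ be the Hartley matrix,
\[
H_{jk}=n^{-1/2}\big(\cos(2\pi jk/n)+\sin(2\pi jk/n)\big),\qquad j,k\in\mathbb Z_n .
\]
It is symmetric and orthogonal, so $P=(I+H)/2$ is the orthogonal projection onto its fixed vectors.

We first express the auto-correlations on the range of $P$. If $\hat s$ is the unitary Fourier transform of a real vector $s$, then $2|\hat s_j|^2=(Hs)_j^2+(Hs)_{-j}^2$ and $R_k(s)=\sum_j|\hat s_j|^2\cos(2\pi jk/n)$. Hence, when $Hs=s$ and $k\ne0$,
\begin{equation}\label{eq:R}
R_k(s)=\sum_j(s_j^2-1)\cos(2\pi jk/n).
\end{equation}

We next build a flat matrix with this range. We have $H_{jk}^2=(1+\sin(4\pi jk/n))/n$, and the matrix $(\sin(4\pi jk/n))_{j,k}$ has norm at most $\sqrt{2n}$. Let $\eta$ be the vector of diagonal entries of $H$. For large $n$,
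\[
M:=4\,P\circ P=I+2\,\mathrm{Diag}(\eta)+H\circ H\succeq I/2 .
\]
Let $\delta$ solve $M\delta=-2\eta$. Since $\|\eta\|_\infty\le\sqrt{2/n}$, we have $\|\delta\|_2=O(1)$. The entries of $H\circ H$ are at most $2/n$, so $\|(H\circ H)\delta\|_\infty=O(n^{-1/2})$. The equation then gives $\|\delta\|_\infty=O(n^{-1/2})$. Put
\[
X=2P\big(I+\mathrm{Diag}(\delta)\big)P .
\]
Its diagonal entries are $1+\eta_j+(M\delta)_j/2=1$. Expanding $P$ shows that its other entries are $O(n^{-1/2})$. Also $P\preceq X\preceq3P$, so $X\circ X\succeq P\circ P\succeq I/8$. Thus $X$ is $O(1)$-flat and has the same range as $P$.

Apply Theorem~\ref{th:lift} with $t=2d$ and $c=1/(2C)$. For an assignment $\alpha$ of at most $d$ variables, define
\[
L_\alpha(p)=L(1_\alpha^2\,p)/L(1_\alpha^2).
\]
This is a pseudo-expectation of order $d$, and $L_\alpha(s_i)=\alpha_i$ for the assigned variables. By (\ref{eq:R}) and property (i) of Theorem~\ref{th:lift}, $L_\alpha(R_k^2)=0$ for all $k\neq0$. So $L_\alpha(E^\circ)=0$.

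The empty assignment gives (i), since $E^\circ$ is a sum of squares. Lemma~\ref{lem:quad} gives (ii). If $4\nmid n$, the optimum is at least $n-1$, so no node of depth at most $d$ can be pruned. \qed
\end{proof}

\subsection{The aperiodic problem}

Here the spectrum must be nearly flat at all real frequencies. We give each narrow frequency band one auxiliary sign and one random position in time.

\begin{theorem}\label{th:aper}
There is $c>0$ such that $v_d(E)\le n^{2-c}$ for all large $n$, with $d=\lfloor n^c\rfloor$. The root bound of every quadratization of $(LABS)$ of degree at most $d$ is therefore at most $n^{2-c}$.
\end{theorem}
\begin{proof}
Let $\delta=1/(10C)$, $m=\lceil n^{1-\delta}\rceil$ and $\eta=m/n$.

\emph{The bands.} For $j=1,\dots,m$, let $I_j=\{\theta:(j-1)/(2m)\le|\theta|<j/(2m)\}$. Let $\Pi_j$ be the orthogonal projection of $\ell_2(\mathbb Z)$ onto the sequences with spectrum in $I_j$. It is the convolution with the real kernel $\pi_j(k)=\int_{I_j}\mathrm e(k\theta)\,d\theta$, and $|\pi_j(k)|\le\min(1/m,1/|k|)$.

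Choose $\tau_1,\dots,\tau_m$ independently and uniformly in $\{1,\dots,n\}$, and put $u_j(i)=\sqrt n\,\pi_j(i-\tau_j)$. These sequences are orthogonal, with $\|u_j\|^2=n/m$. The Fourier transform $\hat u_j$ has modulus $\sqrt n$ on $I_j$ and vanishes elsewhere.

Let $U$ be the $n\times m$ matrix with entries $u_j(i)$ for $1\le i\le n$, and let $M=\Ex\,UU^T$. Since $\Ex\,u_ju_j^T\preceq\Pi_j$, we have $M\preceq I$. The energy lost by truncation is $\Theta=\sum_j\sum_{i\notin[1,n]}u_j(i)^2$. It satisfies
\[
\mathrm{tr}(I-M)=\Ex\,\Theta\le m\sum_{k\ne0}\frac{\min(|k|,n)}{k^2}=O(m\log n).
\]
Each entry of $UU^T$ is a sum of $m$ independent terms of modulus at most $n/m^2$. By the inequalities of Hoeffding and Markov, we can fix the $\tau_j$ so that $\Theta=O(m\log n)$ and all entries of $UU^T-M$ are $O(\eta^{-3/2}\sqrt{\log n/n})$.

\emph{The flat matrix.} Let $\gamma\in\R^m$ be a standard Gaussian vector, and let $\zeta\in\R^n$ be an independent centered Gaussian vector with covariance $I-M$. The vector $(U\gamma+\zeta,\gamma)$ has covariance
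\[
X^0=\begin{pmatrix}I+UU^T-M&\ U\\U^T&\ I\end{pmatrix}.
\]
Put $X=(1-\eta)X^0+D$, where $D$ is the diagonal matrix that makes the diagonal of $X$ equal to $1$. For large $n$, the diagonal entries of $D$ lie in $[\eta/2,2\eta]$. Hence $X\succeq(\eta/2)I$, and so $X\circ X\succeq(\eta/2)I$. Also $\|X\|=O(1/\eta)$ and $|U_{ij}|\le1/(\eta\sqrt n)$. Thus $X$ is $\eta^{-2}$-flat for large $n$.

Theorem~\ref{th:lift} gives a pseudo-expectation $L$ of order $\lceil n^\delta\rceil$ in $n+m$ binary variables $(s,s')$.

\emph{The energy.} Put $S(\theta)=\sum_is_i\mathrm e(i\theta)$ and $T(\theta)=\sum_js'_j\hat u_j(\theta)$. On $I_j$ we have $|T|^2=n(s'_j)^2$. Parseval's identity and property (ii) of Theorem~\ref{th:lift} give
\[
2L(E)=\int L\big((|S|^2-n)^2\big)=\int L\big((|S|^2-|T|^2)^2\big)\le2\int\Ex\,(|S|^2-|T|^2)^2 ,
\]
where the integrals are over $[-1/2,1/2]$. In the last term, $(s,s')$ is Gaussian with covariance $X$. Gaussian fourth moments are controlled by second moments, so the last integrand is
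\[
O\big(\Ex|S-T|^2\cdot(\Ex|S|^2+\Ex|T|^2)\big).
\]

We bound the two factors. By Parseval's identity,
\[
\int\Ex|S-T|^2\le\Theta+\mathrm{tr}(I-M)+4\eta n=O(m\log n).
\]
Next, $\Ex|T|^2=n$. The Fourier transform of column $j$ of $U$ is the convolution of $\hat u_j$ with the Dirichlet kernel, whose $L^1$ norm is $O(\log n)$. Since the bands are disjoint, the moduli of these $m$ transforms sum to $O(\sqrt n\log n)$ at every $\theta$. The vector $\zeta$ and the matrix $D$ add only $O(n)$ to $\Ex|S|^2$. Hence $\Ex|S|^2=O(n\log^2n)$.

We conclude that $L(E)=O(n^{2-\delta}\log^3n)$. Restricting $L$ to the variables $s$ and taking $c=\delta/2$ proves the first claim. The second follows from Lemma~\ref{lem:quad}. \qed
\end{proof}

The same bound holds for the truncated energies $\sum_{k<n_0}C_k^2$ considered in \cite{ELL19}, since $L(C_k^2)\ge0$ for every $k$.

\section{Conclusion}

We have shown that a flat solution of the basic semi-definite relaxation survives a polynomial number of levels of the Lasserre hierarchy, without any randomness in the instance. For periodic auto-correlations, no quadratization of degree at most $n^c$ then yields a positive bound, however many variables it has. For aperiodic auto-correlations, no such quadratization can exclude a merit factor of order $n^c$.

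These results have three limits. First, the exponent $c$ is small and has not been optimized, so they do not conflict with the good behavior of \texttt{PQCR} reported for $n\le60$. Second, we do not cover quadratizations of very high degree, branching on additional variables, or cutting planes. Third, Theorem~\ref{th:aper} does not give an unconditional gap, because we know no super-linear lower bound on the optimum of $(LABS)$. It shows that the hierarchy at order $n^c$ cannot prove a lower bound above $n^{2-c}$. A natural next step is to decide whether Theorem~\ref{th:per} remains true at an order linear in $n$.

\end{document}
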